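# On the choice of distance in one-sample location tests: below linear growth, consistency forces negative definiteness

Claude

*Autonomous unpublished manuscript*

**Abstract**

A multivariate location can be tested by comparing the values of a function $D$ at the pairwise sums and the pairwise differences of the observations. We ask which continuous even functions $D$ make this test consistent against all symmetric location alternatives. If $D$ grows sublinearly, we show that it must be negative definite. Otherwise, the power tends to zero against an alternative whose density is within a factor $1\pm\varepsilon$ of a normal density. For increasing sublinear functions of the Euclidean distance or of coordinatewise averages, we obtain necessary and sufficient conditions for consistency in every dimension, including the case of unimodal marginals. The growth condition is sharp. Among functions of linear growth, deciding consistency is co-NP-hard, and there are consistent tests whose function is not the sum of a convex and a negative definite function.

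**Keywords** Bernstein function, copositivity, energy statistic, interpoint distance, negative definite function, robustness, scale invariance.

## 1 Introduction

Suppose that $X_1,\ldots,X_n$ is a random sample from a distribution $F$ on $\mathbb R^d$ that is symmetric about $\theta$, and that we want to test $H_0:\theta=0$ against $H_1:\theta\neq0$. For a continuous even function $D:\mathbb R^d\to\mathbb R$ with $D(0)=0$, consider

$$T_D=\binom n2^{-1}\sum_{i<j}\{D(X_i+X_j)-D(X_i-X_j)\},\qquad \Delta_D(F)=ED(X_1+X_2)-ED(X_1-X_2).\tag{1}$$

The choice $D(x)=\|x\|^2$ gives the statistic of Chen and Qin (2010), and $D(x)=\|x\|$ gives an energy statistic (see Székely and Rizzo (2013)). To gain robustness in high dimensions, Saha, Sarkar and Ghosh (2016) proposed bounded or slowly increasing functions of the forms $\psi(\|x\|)$ and $h\{d^{-1}\sum_q\varphi(|x^{(q)}|)\}$. They reject $H_0$ for large values of $T_D$, which is justified when $\Delta_D(F)>0$ under $H_1$. Their Lemmas 1 and 2 offer sufficient conditions for this. Here we ask which conditions are necessary.

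Two reasons are known for the inequality $\Delta_D(F)\ge0$. One is negative definiteness of $D$, which yields it for every $F$, symmetric or not. Buja et al. (1994) proved this for powers of certain norms, and Lifshits et al. (2013) proved it in general. Gao (2019) obtained the converse for polynomially bounded $D$, assuming the inequality for *all* $F$. Negative type plays the same role for general two-sample alternatives (see Lyons (2013); Sejdinovic et al. (2013)).

A location test, however, needs the inequality only for symmetric $F$, and the converse then fails. Indeed, for such $F$, Jensen's inequality gives $\Delta_D(F)\ge0$ whenever $D$ is convex. So every norm works, whether or not it is negative definite. Since a non-constant convex even function is unbounded, it is natural to ask whether the location model also allows *robust* choices beyond the negative definite ones. We know of no earlier necessary condition in this model. A related negative result is due to Freedman and Diaconis (1982), who showed that M-estimators with non-convex loss can be inconsistent for the center of a symmetric density.

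In this article, we show that there are no such choices. In Section 2, we prove that if $D(x)=o(\|x\|)$, the inequality for nearly normal symmetric distributions alone forces negative definiteness. For these functions, this strengthens the converse of Gao (2019). In Section 3, we determine the pairs $(h,\varphi)$ of sublinear growth that work in every dimension, with and without unimodal marginals. These results also show that the two lemmas of Saha et al. (2016) need stronger hypotheses, although the tests used in their numerical work are not affected. Section 4 deals with linear growth, where the answer changes completely. Section 5 contains some concluding remarks, and the proofs are in the Appendix.

## 2 Tests based on sublinear functions

By a *symmetric alternative*, we mean a distribution symmetric about some $\theta\ne0$ for which $E|D(\lambda(X_1\pm X_2))|<\infty$ for all $\lambda>0$. For bounded $D$, this involves no moment condition. We call an alternative *$\varepsilon$-normal* if it has a density lying between $(1-\varepsilon)g$ and $(1+\varepsilon)g$ for some normal density $g$.

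Let $T_D^*$ be the statistic computed from $a_1X_1,\ldots,a_nX_n$, where the $a_i$ are independent uniform random signs. For a fixed $\alpha\in(0,1)$, the test rejects $H_0$ if $P(T_D^*\ge T_D\mid X_1,\ldots,X_n)\le\alpha$. Throughout, power limits are taken as $n\to\infty$ with $F$ fixed, and a test is *consistent* if its power tends to 1.

**Lemma 1.** *The power against a symmetric alternative $F$ tends to 1 if $\Delta_D(F)>0$, and it tends to 0 if $\Delta_D(F)<0$.*

For a signed measure or an integrable function $\nu$, write

$$\mathcal E(\nu)=\iint D(x-y)\,\nu(dx)\,\nu(dy).$$

The function $D$ is *negative definite* if $\mathcal E(\nu)\le0$ for every finitely supported $\nu$ of total mass zero. Equivalently (see Lifshits et al. (2013)),

$$D(x)=x'Ax+\int(1-\cos x'\xi)\,\Lambda(d\xi),\tag{2}$$

where $A$ is non-negative definite and $\Lambda$ is a measure on $\mathbb R^d\setminus\{0\}$ that integrates $\min(1,\|\xi\|^2)$. We call $D$ *sublinear* if $D(x)=o(\|x\|)$ as $\|x\|\to\infty$. We call it *strictly increasing* if it depends only on $|x^{(1)}|,\ldots,|x^{(d)}|$ and is strictly increasing in each of them.

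The following lemma is our main tool. It turns any violation of negative definiteness into a location alternative.

**Lemma 2.** *Let $D$ be sublinear, and let $\nu$ be a finitely supported signed measure with total mass zero and $\mathcal E(\nu)>0$. Then there exist $\tau>0$ and $t\in\{-\tau,\tau\}^d$ with the following property. For every $\varepsilon\in(0,1)$ and all sufficiently large $R$, there is an even density $p$ such that*

*(i) $|p-g_R|\le\varepsilon g_R$, where $g_R$ is the $N(0,I+R^2tt')$ density;*

*(ii) the distribution $F$ with density $p(x-t/2)$ has $\Delta_D(F)<0$;*

*(iii) if all one-dimensional marginals of $\nu$ vanish, then $p$ and $g_R$ have the same one-dimensional marginals.*

The idea is to stretch a normal density along the direction of the shift, and to add about $R$ small copies of a bad perturbation along its axis. Before normalization, the copies contribute to $\Delta_D$ a negative amount of order $R$. The normal part contributes only $o(R)$, because $D$ is sublinear. This is an asymptotic counterpart of the fact that a copositive matrix with a strictly positive zero is non-negative definite (see Diananda (1962)).

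**Theorem 1.** *Suppose that $D$ is sublinear.*

*(a) If $D$ is negative definite, then $\Delta_D(F)\ge0$ for every symmetric alternative $F$. If $D$ is also strictly increasing, the inequality is strict, and the test is consistent against all symmetric alternatives.*

*(b) If $D$ is not negative definite, then for every $\varepsilon\in(0,1)$ there is an $\varepsilon$-normal symmetric alternative against which the power tends to 0.*

The weak inequality in (a) is due to Lifshits et al. (2013). The main content of the theorem is (b).

Recall that a smooth function $f$ on an interval is *completely monotone* if $(-1)^mf^{(m)}\ge0$ for all $m\ge0$. A *Bernstein function* is a non-negative continuous function on $[0,\infty)$ whose derivative is completely monotone on $(0,\infty)$.

**Corollary 1.** *Let $\psi:[0,\infty)\to\mathbb R$ be continuous and non-constant, with $\psi(0)=0$ and $\psi(r)=o(r)$.*

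*(a) The test with $D(x)=\psi(\|x\|)$ is consistent against all symmetric alternatives in every dimension if and only if $s\mapsto\psi(\sqrt s)$ is a Bernstein function. Otherwise, the conclusion of Theorem 1(b) holds for all large $d$.*

*(b) If $d\ge3$ and $2<p\le\infty$, the conclusion of Theorem 1(b) holds for $D(x)=\psi(\|x\|_p)$, whatever $\psi$ is.*

The Bernstein condition is known to be sufficient (see Baringhaus and Franz (2010)). It holds for the three robust choices $\log(1+r)$, $r^2/(1+r^2)$ and $1-e^{-r}$ of Saha et al. (2016). It fails for truncated distances and for Tukey's biweight, since a Bernstein function is analytic.

Lemma 1 of Saha et al. (2016) asks only that $\psi'(r)/r$ be non-constant and monotone. This is not enough, even for $d=1$. The function $\psi(r)=\arctan r^2$ has $\psi'(r)/r=2/(1+r^4)$. If it had the form (2), we would have $A=0$, $\Lambda\neq0$ and

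$$4\psi(r)-\psi(2r)=2\int(1-\cos r\xi)^2\,\Lambda(d\xi).$$

By Fatou's lemma, the right side is at least a positive multiple of $r^4$ near zero. But the left side is $O(r^6)$. So Theorem 1(b) applies.

Part (b) of the corollary matters for functional data. The spaces $C[0,1]$ and $L_p[0,1]$ with $2<p<\infty$ contain isometric copies of $\ell_\infty^3$ and $\ell_p^3$, respectively. In these spaces, the norm itself satisfies $\Delta_D\ge0$ for all symmetric alternatives, but no non-constant sublinear function of the norm does.

## 3 Coordinatewise distances and scale invariant tests

Let $h,\varphi:[0,\infty)\to[0,\infty)$ be continuous and strictly increasing, with $h(0)=\varphi(0)=0$. Put $b=\sup\varphi\in(0,\infty]$ and

$$D_d(x)=h\Big\{\frac1d\sum_{q=1}^d\varphi(|x^{(q)}|)\Big\}.$$

We write $T^d_{h,\varphi}$ for the corresponding statistic (1). For the scale invariant version, let $s^{(q)}$ be the semi inter-quartile range of the $2n$ values $\pm X_i^{(q)}$, that is, a sample median of the $|X_i^{(q)}|$. Given a multiplier $c>0$, let $\widetilde T^d_{h,\varphi,c}$ be the statistic computed after replacing $X_i^{(q)}$ by $cX_i^{(q)}/s^{(q)}$. Saha et al. (2016) use $c=1$, and other values amount to rescaling the argument of $\varphi$.

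We say that $F$ has *unimodal marginals* if each $X^{(q)}$ has a density that is non-increasing in $|x-\theta^{(q)}|$. If the coordinates are also independent, every pair $(h,\varphi)$ gives $\Delta_{D_d}(F)>0$ under $H_1$ (see Lemma 3 in the Appendix). Under arbitrary dependence, the following two conditions decide the matter.

(C) The function $\varphi(|\cdot|)$ is negative definite on $\mathbb R$, and $h$ has a completely monotone derivative on $(0,b)$.

(L) The function $h$ is linear on $[0,b)$.

**Theorem 2.** *Suppose that $h(\varphi(r))=o(r)$ as $r\to\infty$.*

*(a) The test based on $T^d_{h,\varphi}$ is consistent against all symmetric alternatives, for every $d$, if and only if (C) holds.*

*(b) If (C) or (L) holds, then for every $d$ and every $c>0$, the tests based on $T^d_{h,\varphi}$ and $\widetilde T^d_{h,\varphi,c}$ are consistent against all symmetric alternatives with unimodal marginals.*

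*(c) Suppose that neither (C) nor (L) holds. Then, for all large $d$ and every $\varepsilon\in(0,1)$, the power of the test based on $T^d_{h,\varphi}$ tends to 0 against some $\varepsilon$-normal symmetric alternative whose marginals are exactly normal. The same is true of $\widetilde T^d_{h,\varphi,c}$ for every sufficiently large $c$, with an alternative depending on $c$.*

So, in this class, unimodality of the marginals brings exactly one gain: an arbitrary $\varphi$ may be used when $h$ is linear. As soon as $h$ is non-linear, the test needs as much as it would without unimodality. Even exact normality of the marginals does not help.

For power functions, the multiplier $c$ does not change the test. For instance, $h(u)=u^{1/8}$ and $\varphi(r)=r^4$ give the square root of the $\ell_4$ distance, which is a metric. By (c), its scale invariant test is inconsistent for all large $d$.

Lemma 2 of Saha et al. (2016) asserts positivity for all increasing $\varphi$ and all differentiable increasing $h$, when the marginals are unimodal. Its proof multiplies a stochastic ordering by a factor $h'(\xi)$, which is random and depends on the same variables. That step is valid for linear $h$, the case used for all their robust scale invariant tests.

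A failure can also be seen in closed form. Take $d=2$, $h(u)=u^2$, $\varphi(r)=1-e^{-r^2}$ and $X=(U+\frac12,U-\frac12)'$, where $U\sim N(0,6)$. Expanding the square and evaluating the Gaussian integrals, we get

$$4\Delta_{D_2}=\tfrac85(1-e^{-1/25})-\tfrac27(1-e^{-2/49})-\tfrac27(1-e^{-2})<-0.19 .$$

By continuity, the sign remains negative for non-singular normal distributions with correlation close to 1.

## 4 Tests based on functions of linear growth

Corollary 1(b) shows that $o(\|x\|)$ cannot be replaced by $O(\|x\|)$ in Theorem 1, because $\|x\|_\infty$ is convex but not negative definite for $d\ge3$. One might still hope that every consistent choice is the sum of a convex and a negative definite function. We now show that this is false, even for increasing functions of the Euclidean distance that work in every dimension.

Let $S=-S$ be a non-empty finite set of non-zero integers, and put $S_+=S\cap(0,\infty)$ and $L=\max S$. Let $\omega(S)$ be the largest size of a set of integers whose non-zero differences all lie in $S$. For an integer $k\ge2$, put

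$$\gamma=\frac{1-1/(5k)}{k-1},\qquad N=20k(L+1),\qquad \kappa(u)=(1-|u|)_+ .$$

Define $\psi=\psi_{S,k}$ by $\psi(0)=\psi'(0)=0$ and

$$\psi''(r)=\min\{1,(2N+1-r)_+\}+8N^2\kappa(8r-3)-(1+\gamma)\sum_{s\in S_+}\kappa\big(6(r-s)\big).\tag{3}$$

This is a strictly increasing cubic spline with rational knots and coefficients. It is quadratic near zero and linear for $r\ge2N+1$.

**Theorem 3.** *Let $D(x)=\psi_{S,k}(\|x\|)$. If $\omega(S)\le k$, then in every dimension the test is consistent against all symmetric alternatives. If $\omega(S)>k$, then in every dimension its power tends to 0 against some symmetric alternative having a density. Consequently:*

*(a) Given an increasing, eventually linear cubic spline with rational data written in binary, it is co-NP-hard to decide whether its test is consistent against all symmetric alternatives. This holds for any fixed dimension, and also for all dimensions together.*

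*(b) For $S=\{\pm2,\pm3\}$ and $k=2$, the test is consistent against all symmetric alternatives in every dimension, but $\psi(|x|)$ is not the sum of a convex and a negative definite function on $\mathbb R$.*

The proof shows that the second derivatives of $D$ need only be *copositive*, that is, to give a non-negative quadratic form on non-negative measures. It uses the link between copositivity and cliques due to Motzkin and Straus (1965); see also Murty and Kabadi (1987). Our encoding of a graph by a difference set follows an idea of Codenotti et al. (1998). Part (b) is an analog of Horn's copositive matrix (see Hall and Newman (1963)).

## 5 Concluding remarks

For sublinear functions, restricting attention to symmetric location alternatives does not enlarge the class of consistent tests beyond the negative definite ones. At linear growth it does, and the larger class contains the clique problem. Since $2\Delta_D(F)$ is the energy distance between $F$ and its translate by $-2\theta$, the same conclusions apply to the sign of the energy distance in the two-sample shift model.

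These results do not conflict with the fixed-$n$ consistency theorems of Saha et al. (2016), which allow arbitrary increasing functions as $d\to\infty$. Those theorems assume weak dependence among the coordinates. Repeating each coordinate of one of our counterexamples the same number of times leaves $\|x\|/\sqrt d$ and $D_d$ unchanged. So, without weak dependence, the failure persists in arbitrarily high dimensions.

Our counterexamples may have a shift that is small relative to their spread, and we have not estimated the sample size at which the failure becomes visible. We have also not classified the scale invariant tests for a single fixed multiplier $c$ and general $(h,\varphi)$. Both questions seem worth studying.

## Appendix

For $t\in\mathbb R^d$, define

$$G_t(x)=D(x+t)+D(x-t)-2D(x),\qquad Q_t(\mu)=\iint G_t(x-y)\,\mu(dx)\,\mu(dy).$$

Suppose that $X=t/2+Z$, where $Z$ has a symmetric distribution $\mu$. Then $W=Z_1-Z_2$ is symmetric and has the same distribution as $Z_1+Z_2$. Hence

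$$\Delta_D(F)=ED(W+t)-ED(W)=\tfrac12Q_t(\mu).\tag{4}$$

**Proof of Lemma 1:** By the law of large numbers for U-statistics with integrable kernels (Hoeffding (1961)), $T_D\to\Delta_D(F)$ in probability. The vectors $a_iX_i$ are i.i.d. and symmetric about zero, so $T_D^*\to0$ in probability. By Markov's inequality, $P(|T_D^*|>\eta\mid X_1,\ldots,X_n)\to0$ in probability for every $\eta>0$. So the $p$-value tends in probability to 0 if $\Delta_D(F)>0$, and to 1 if $\Delta_D(F)<0$. $\square$

**Proof of Lemma 2:** Let $f_0$ be the convolution of $\nu$ with a continuous probability density supported in a small ball. By continuity of $D$, we may assume that $\mathcal E(f_0)>0$. Let $\mathcal V$ be the linear span of the translates of $f_0$. Its members are continuous, have compact support and integrate to zero. If the marginals of $\nu$ vanish, so do theirs.

*Step 1: there exist $f\in\mathcal V$, $\tau>0$ and $t\in\{-\tau,\tau\}^d$ with $Q_t(f)<0$.* Suppose not. For every $f\in\mathcal V$ and every such $t$, we then have

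$$\mathcal E\big(\tfrac12\{f+f(\cdot-t)\}\big)=\mathcal E(f)+\tfrac14Q_t(f)\ge\mathcal E(f).$$

Choose a basis $v_1,\ldots,v_d$ of $\mathbb R^d$ from $\{-1,1\}^d$, and fix $M>0$. Starting from $f_0$, apply this inequality successively with $t=M2^{-j}v_q$ for $1\le j\le J$ and $1\le q\le d$. Letting $J\to\infty$, we get $\mathcal E(f_0)\le\mathcal E(f_0*u_M)$, where $u_M$ is the uniform density on $\{\sum_qs_qv_q:0\le s_q\le M\}$. Since $\int f_0=0$,

$$\|f_0*u_M\|_1\le\int|f_0(y)|\,\|u_M(\cdot-y)-u_M\|_1\,dy=O(1/M).$$

The support of $f_0*u_M$ has diameter $O(M)$. Therefore $|\mathcal E(f_0*u_M)|\le O(M^{-2})\,o(M)\to0$, which contradicts $\mathcal E(f_0)>0$.

Fix $f$ and $t$ as in Step 1. All constants below are independent of $R\ge1$.

*Step 2: the normal part.* Write $x=ut+v$ with $v\perp t$, and put $\rho^2=R^2+\|t\|^{-2}$. Then

$$w(x):=g_R(x)/g_R(0)=\phi(u)\,e^{-\|v\|^2/2},\qquad \phi(u)=e^{-u^2/(2\rho^2)}.$$

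Let $m=w(\cdot-t)-w$. Expanding the quadratic form gives $Q_t(w)=-\mathcal E(m)$. We have $|\phi(u-1)-\phi(u)|\le\int_0^1|\phi'(u-s)|\,ds$, $\int|\phi'|=2$ and $\int|u\phi'(u)|\,du=\sqrt{2\pi}\rho$. It follows that

$$\int|m|\le C,\qquad\int\|x\|\,|m(x)|\,dx\le CR .$$

For every $\eta>0$, sublinearity gives a constant $C_\eta$ with $|D(x)|\le\eta\|x\|+C_\eta$. Hence $|Q_t(w)|\le2\eta C^2R+C_\eta C^2$, and so

$$Q_t(w)=o(R).\tag{5}$$

*Step 3: the perturbation.* Put $J=\lfloor R\rfloor$ and

$$\beta_j(x)=f(x-jt/2)+f(-x-jt/2),\qquad j=1,\ldots,J.$$

These functions are even and uniformly bounded, and the number of them that are non-zero at any one point is bounded. On their supports, $|u|\le R/2+C$ and $\|v\|\le C$, so $w$ is bounded away from zero there. Thus $\sum_j|\beta_j|\le Kw$ everywhere, for some constant $K$.

Put $\delta=\varepsilon/K$. For any signs $\zeta_1,\ldots,\zeta_J$, the function

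$$p=g_R(0)\Big(w+\delta\sum_j\zeta_j\beta_j\Big)$$

is an even density satisfying (i) and (iii). If the signs are independent and uniform, the cross terms have mean zero, and

$$g_R(0)^{-2}E\,Q_t(p)=Q_t(w)+\delta^2\sum_jQ_t(\beta_j).$$

Here

$$Q_t(\beta_j)=2Q_t(f)+2\iint G_t(x+y+jt)f(x)f(y)\,dx\,dy .$$

The sum over $j$ of the last integrands telescopes:

$$\sum_{j=1}^JG_t(z+jt)=D(z+(J+1)t)-D(z+Jt)-D(z+t)+D(z).$$

This is $o(R)$, uniformly for $z$ in a bounded set. Together with (5), it gives

$$g_R(0)^{-2}E\,Q_t(p)=2\delta^2J\,Q_t(f)+o(R),$$

which is negative for all large $R$. So some choice of signs has $Q_t(p)<0$, and (ii) follows from (4). The required expectations are finite because $p\le2g_R$. $\square$

**Lemma 3.** *Let $F$ be a symmetric alternative with unimodal marginals. Then $\Delta_D(F)>0$ in each of the following cases: (i) $D$ is strictly increasing and the coordinates of $X$ are independent; (ii) $D(x)=\sum_q\varphi(|x^{(q)}|)$ with $\varphi$ strictly increasing.*

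**Proof:** Use (4), with $t=2\theta$. The convolution of two symmetric unimodal densities on $\mathbb R$ is symmetric and unimodal (Wintner (1938)). So, among intervals of a given length, the one centered at zero has the largest probability under $W^{(q)}$. Hence $|W^{(q)}+t^{(q)}|$ is stochastically at least as large as $|W^{(q)}|$.

If $t^{(q)}\ne0$, their distributions differ. Indeed, $E\cos\xi(W^{(q)}+t^{(q)})=\cos(\xi t^{(q)})\,E\cos\xi W^{(q)}$, and this differs from $E\cos\xi W^{(q)}$ for small $\xi\neq0$.

Case (ii) is now immediate. In case (i), apply the quantile coupling independently in each coordinate. $\square$

**Proof of Theorem 1:** Part (b) follows from Lemmas 1 and 2. For (a), sublinearity forces $A=0$ in (2). If $\chi$ is the characteristic function of $X-\theta$, which is real, then (4) and Tonelli's theorem give

$$\Delta_D(F)=2\int\chi(\xi)^2\sin^2(\theta'\xi)\,\Lambda(d\xi)\ge0.\tag{6}$$

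Now suppose that $D$ is strictly increasing and $\Delta_D(F)=0$ for some $F$ with $\theta\ne0$. Since $\chi$ has no zeros on some cube $[-\delta,\delta]^d$, we have $\sin(\theta'\xi)=0$ for $\Lambda$-almost all $\xi$ in this cube. Let $F_0$ be the distribution of $\theta+Z$, where the coordinates of $Z$ are independent with density proportional to

$$\int_{|x|}^\infty y^{-5}\sin^6(\delta y/6)\,dy .$$

This density is symmetric and unimodal, and it has a finite mean. Its derivative is a multiple of $x\{\sin(\delta x/6)/x\}^6$, so its Fourier transform vanishes outside $[-\delta,\delta]$. By (6), $\Delta_D(F_0)=0$, which contradicts Lemma 3(i). Hence $\Delta_D(F)>0$, and Lemma 1 gives consistency. $\square$

**Proof of Corollary 1:** By Schoenberg (1938), $\psi(\|x\|)$ is negative definite on $\mathbb R^d$ for every $d$ if and only if $\psi(\sqrt s)$ is a Bernstein function. A non-constant Bernstein function is strictly increasing. Also, a failure of negative definiteness in one dimension persists in all higher dimensions. So (a) follows from Theorem 1.

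For $d\ge3$ and $2<p\le\infty$, every continuous positive definite function of the form $f(\|x\|_p)$ on $\mathbb R^d$ is constant. This is due to Misiewicz (1989) for $p=\infty$, and to Lisitsky and Zastavnyi (1992) independently for $p<\infty$; see the account in Koldobsky (2009). If $\psi(\|x\|_p)$ were negative definite, $\exp\{-\psi(\|x\|_p)\}$ would be positive definite, and hence constant. This proves (b). $\square$

**Proof of Theorem 2:** The function $D_d$ is strictly increasing. It is sublinear because $0\le D_d(x)\le h(\varphi(\|x\|_\infty))$.

We use a theorem of Bernstein (see Widder (1941), Chapter IV). If a continuous function on $[0,a)$ is non-negative and has non-negative forward differences of all orders, then it is the sum on $[0,a)$ of a power series with non-negative coefficients. This applies in particular when all its derivatives on $(0,a)$ are non-negative.

*Step 1: (C) implies that $D_d$ is negative definite.* Under (C), the function $B(x)=d^{-1}\sum_q\varphi(|x^{(q)}|)$ is negative definite. If $b=\infty$, then $h$ is a Bernstein function, and a Bernstein function of a negative definite function is negative definite (see Lifshits et al. (2013)).

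Let $b<\infty$. Then $\varphi(|x|)=\int(1-\cos x\xi)\,\Lambda(d\xi)$. Averaging over $x\sim N(0,\sigma^2)$ and letting $\sigma\to\infty$ shows that the total mass of $\Lambda$ is at most $b$. So $b-\varphi(|\cdot|)$ is positive definite, and hence so is $b-B$. By Bernstein's theorem, $h(b)-h(b-u)=\sum_{m\ge1}c_mu^m$ on $[0,b)$, with $c_m\ge0$. By monotone convergence, this also holds at $u=b$. Therefore $h(b)-D_d=\sum_mc_m(b-B)^m$ is positive definite, and $D_d$ is negative definite.

*Step 2: a necessary condition.* Suppose that, for infinitely many $d$, the function $D_d$ satisfies $\mathcal E(\nu)\le0$ for all finitely supported $\nu$ with vanishing one-dimensional marginals. We show that (C) or (L) holds.

Let $m\ge2$, $0<\lambda<1/m$ and $0\le s<(1-m\lambda)b$. Let $\nu_1,\ldots,\nu_m$ be finitely supported signed measures on $\mathbb R$, each of total mass zero. We claim that

$$\int h\Big\{s+\lambda\sum_{j=1}^m\varphi(|x_j-y_j|)\Big\}\prod_{j=1}^m\nu_j(dx_j)\,\nu_j(dy_j)\le0.\tag{7}$$

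To see this, choose a finitely supported probability $\pi$ on $\mathbb R$ such that $E\varphi(|Y-Y'|)=s/(1-m\lambda)$ for independent $Y,Y'\sim\pi$. Such a $\pi$ exists: for the uniform distribution on the points $a,2a,\ldots,Ma$, this expectation moves continuously from 0 towards $(1-1/M)b$ as $a$ increases from zero, and $M$ is arbitrary.

Put $\ell=\lfloor\lambda d\rfloor$. Let $\nu$ be the image of $\nu_1\otimes\cdots\otimes\nu_m\otimes\pi^{\otimes(d-m\ell)}$ under the map that repeats each of the first $m$ coordinates $\ell$ times. Since $m\ge2$, computing any one-dimensional marginal integrates out at least one $\nu_j$. So all these marginals vanish, and $\mathcal E(\nu)\le0$ along the given sequence of dimensions. By the law of large numbers and bounded convergence, $\mathcal E(\nu)$ tends to the left side of (7). This proves the claim.

Now let $s\ge0$ and $\eta>0$ satisfy $s+m\eta<b$. Choose $a$ with $\varphi(a)>s+m\eta$, and apply (7) with $\lambda=\eta/\varphi(a)$ and $\nu_j=\delta_0-\delta_a$ for all $j$. After division by $2^m$, we get

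$$\sum_{i=0}^m(-1)^i\binom mi\,h(s+i\eta)\le0 .$$

This also holds for $m=1$, since $h$ is increasing. So, for every finite $b'\le b$, Bernstein's theorem applies to $u\mapsto h(b')-h(b'-u)$ on $[0,b')$. It shows that $h$ is smooth on $(0,b)$ with a completely monotone derivative.

If (L) fails, then $h''(s)<0$ for some $s\in(0,b)$. Apply (7) at this $s$, with $m=2$, $\nu_2=\delta_0-\delta_1$ and $\lambda\to0$. In the Taylor expansion of $h$ at $s$, every term that does not involve both $j=1$ and $j=2$ integrates to zero. Thus

$$-2\varphi(1)\,h''(s)\,\lambda^2\iint\varphi(|x-y|)\,\nu_1(dx)\,\nu_1(dy)+o(\lambda^2)\le0 .$$

Hence the double integral is non-positive. Since $\nu_1$ is arbitrary, $\varphi(|\cdot|)$ is negative definite, and (C) holds.

*Step 3: the statements about $T^d_{h,\varphi}$.* Under (C), Step 1 and Theorem 1(a) give $\Delta_{D_d}>0$ for all symmetric alternatives. Under (L), Lemma 3(ii) gives $\Delta_{D_d}>0$ when the marginals are unimodal. This proves (b) for $T^d_{h,\varphi}$, and the sufficiency in (a).

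If neither condition holds, Step 2 shows that for all large $d$ there is a finitely supported $\nu$ with vanishing marginals and $\mathcal E(\nu)>0$. Lemmas 1 and 2 then give (c) for $T^d_{h,\varphi}$.

For the necessity in (a), it remains to consider (L). In that case $D_1$ is a positive multiple of $\varphi(|\cdot|)$, which must be negative definite by Theorem 1(b). A positive constant is completely monotone, so (C) holds.

*Step 4: estimated scales.* Suppose that $F$ has unimodal marginals. The support of $|X^{(q)}|$ is an interval, so $|X^{(q)}|$ has a unique median $\sigma_q>0$, and $s^{(q)}\to\sigma_q$ in probability. Let $F_c$ be the distribution of $(cX^{(q)}/\sigma_q)_{q\le d}$. It is again a symmetric alternative with unimodal marginals.

The statistic $\widetilde T^d_{h,\varphi,c}$ is the difference of two averages, each monotone in every $s^{(q)}$. With probability tending to 1, each average lies between the U-statistics obtained with the scales $(1+\eta)\sigma_q$ and $(1-\eta)\sigma_q$. Letting $n\to\infty$ and then $\eta\to0$, and using dominated convergence, we get $\widetilde T^d_{h,\varphi,c}\to\Delta_{D_d}(F_c)$ in probability. Sign changes do not alter $s^{(q)}$, so the same argument shows that the resampled statistic tends to 0. Thus Lemma 1 holds for this test with $\Delta_{D_d}(F_c)$ in place of $\Delta_D(F)$. This completes the proof of (b).

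For the alternative given by Lemma 2, the marginals are $N(\pm\tau/2,\,1+R^2\tau^2)$. So all the $\sigma_q$ equal a common value $\sigma(R)$, which is continuous in $R$ and tends to infinity. For every large $c$, we can therefore choose a large $R$ with $\sigma(R)=c$. Then $F_c=F$ and $\Delta_{D_d}(F_c)<0$. This completes the proof of (c). $\square$

**Proof of Theorem 3:** Note that $1/k<\gamma\le9/10$. The second term in (3) is supported on $[1/4,1/2]$ and has area $N^2$. Each dip in the last term has half-width $1/6$ and area less than $1/3$, and it is preceded by an interval of length $2/3$ on which the first term equals 1 and there is no dip. Therefore

$$\psi''\ge-\gamma,\qquad\psi'(r)\ge N^2\ \text{ for } r\ge\tfrac12,\qquad\psi'(r)\ge r\ \text{ for } r\le2N .$$

By rotation invariance, we may take $t=2\theta=\tau e_1$ with $\tau>0$. Write $x=(x_1,x_\perp)$, $r=\|x\|$ and $z=1-x_1^2/r^2$. The second derivative of $D$ in the direction $e_1$ is the bounded continuous function

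$$H(x)=(1-z)\,\psi''(r)+z\,\psi'(r)/r,\qquad H(0)=1 .$$

Since $G_t(x)=\tau^2\int_{-1}^1(1-|u|)H(x+ut)\,du$, equation (4) gives

$$\Delta_D(F)=\tfrac12\tau^2\,EH(Y_1-Y_2),\qquad Y_i=Z_i+U_it,\tag{8}$$

where the $U_i$ are independent $U(0,1)$ variables, independent of the $Z_i$.

*The case $\omega(S)\le k$.* Define

$$\mathcal O=S+(-\tfrac13,\tfrac13),\qquad V(x)=\kappa(x_1/N)\,e^{-\|x_\perp\|^2/N^2},\qquad\gamma'=\frac{\gamma}{1-1/(10k)} .$$

Then $(k-1)\gamma'<1$. We claim that

$$H(x)\ge V(x)\{1-(1+\gamma')\mathbf 1_{\mathcal O}(x_1)\}\quad\text{for all }x.\tag{9}$$

The right side is at most $V(x)\le1$. There are four cases.

1. Suppose that $r\le2N$ and $\operatorname{dist}(r,S_+)\ge1/6$. Then $\psi''(r)\ge1$ and $\psi'(r)\ge r$, so $H\ge1$.
2. Suppose that $\operatorname{dist}(r,S_+)<1/6$ and $|x_1|\le r-1/6$. Then $r\le L+1$ and $z\ge1/(6r)$, so $H\ge-1+N^2/(6r^2)\ge1$.
3. Suppose that $\operatorname{dist}(r,S_+)<1/6$ and $|x_1|>r-1/6$. Then $x_1\in\mathcal O$ and $V\ge1-2r/N\ge1-1/(10k)$. So the right side of (9) equals $-\gamma'V\le-\gamma\le H$.
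4. Suppose that $r>2N$. Then $H\ge0$, which suffices if $|x_1|\ge N$. Otherwise $z\ge3/4$, so $H\ge3N^2/(4r)\ge N/r$, while $V\le e^{-3r^2/(4N^2)}\le e^{-r/N}\le N/r$.

This proves (9).

Next, join two real numbers if their difference lies in $\mathcal O$. This graph has no clique of size $k+1$. Indeed, given a clique $y_0,\ldots,y_k$, let $n_i$ be the integer nearest to $y_i-y_0$. For $i\ne j$, the integer $n_i-n_j$ is at distance less than 1 from an element of $S$, so it belongs to $S$. This contradicts $\omega(S)\le k$.

By Turán's theorem, a graph on $M$ vertices with no clique of size $k+1$ has at most $(1-1/k)M^2/2$ edges. Apply this to the first coordinates of $M$ i.i.d. points, take expectations and let $M\to\infty$. We obtain the Motzkin–Straus inequality in the form

$$\iint\mathbf 1_{\mathcal O}(x_1-y_1)\,\mu(dx)\,\mu(dy)\le(1-1/k)\,\mu(\mathbb R^d)^2\tag{10}$$

for every finite non-negative measure $\mu$.

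Now $V(x-y)=\int\phi_a(x)\phi_a(y)\,da$, where, for a suitable constant $C>0$,

$$\phi_a(x)=C\,\mathbf 1_{[0,N]}(x_1-a_1)\,e^{-2\|x_\perp-a_\perp\|^2/N^2}\ge0 .$$

Apply (10) to the measure $\phi_a(x)P(Y_1\in dx)$, and integrate over $a$. Combining the result with (9), we get

$$EH(Y_1-Y_2)\ge\{1-(1+\gamma')(1-1/k)\}\,EV(Y_1-Y_2)=\frac{1-(k-1)\gamma'}{k}\,EV(Y_1-Y_2).$$

The last expectation is positive, because $V$ is non-negative and is positive near zero. Consistency follows from (8) and Lemma 1.

*The case $\omega(S)>k$.* Take a set $\mathcal A$ of $k+1$ integers whose non-zero differences lie in $S$. Let $Z$ be uniform on the points $\pm(a+M)e_1$, $a\in\mathcal A$. Choose $M$ so large that the two groups of points are more than $2N+1$ apart. Since $\psi''(0)=1$ and $\psi''=-\gamma$ on $S_+$,

$$EH(Z_1-Z_2)=\frac{1-k\gamma}{2(k+1)}<0 .$$

By continuity, the expectation in (8) stays negative if $\tau$ is small and we add to $Z$ independent noise, uniform on a small ball centered at zero. Lemma 1 shows that the power tends to 0.

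*Proof of (a).* Take a graph on $\{1,\ldots,m\}$ with at least one edge, and let $S=\{\pm(4^i-4^j):ij\text{ is an edge}\}$. We show that $\omega(S)$ is its clique number. A clique $I$ gives the set $\{4^i:i\in I\}$, so $\omega(S)$ is at least the clique number.

Conversely, consider a set whose non-zero differences lie in $S$, translated so that it contains zero. Each non-zero member is $4^i-4^j$ for a unique ordered edge $(i,j)$. For two such members $(i,j)$ and $(i',j')$, there is an edge $uv$ with

$$4^i+4^{j'}+4^v=4^j+4^{i'}+4^u .$$

By uniqueness of expansions in base 4, the multisets $\{i,j',v\}$ and $\{j,i',u\}$ coincide. So either $i=i'$ and $jj'$ is an edge, or $j=j'$ and $ii'$ is an edge. Distinct ordered pairs, any two of which agree in one coordinate, must all agree in the same coordinate. The common vertex and the remaining vertices then form a clique of the same size as the given set.

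For $2\le k\le m$, the spline $\psi_{S,k}$ has $O(m^2)$ pieces, and its rational data can be computed in time polynomial in $m$. Its test is consistent if and only if the graph has no clique of size $k+1$. This proves (a).

*Proof of (b).* Here $\omega(S)=2$, since no sum of two elements of $\{2,3\}$ lies in $\{2,3\}$. So the test is consistent. Also, $\gamma=9/10$. For a function $G$ on $\mathbb R$, put

$$\mathcal L(G)=G(0)+\tfrac47\{G(2)+G(3)\}.$$

With $y=\cos\xi$, we have $\cos2\xi+\cos3\xi=4y^3+2y^2-3y-1$. Its minimum over $[-1,1]$ is attained at $y=(\sqrt{10}-1)/6$ and exceeds $-7/4$. So $\mathcal L$ is non-negative on every function $x\mapsto\cos x\xi$, as well as on every non-negative function.

The second differences $G_t$ of a convex function are non-negative. Those of a function of the form (2) on $\mathbb R$ are

$$2At^2+2\int\cos(x\xi)\,(1-\cos t\xi)\,\Lambda(d\xi).$$

If $\psi(|x|)$ were a sum of two such functions, its second differences would satisfy $\mathcal L(G_t)\ge0$. Dividing by $t^2$ and letting $t\to0$ would give $\mathcal L(\psi'')\ge0$. But $\mathcal L(\psi'')=1-\frac87\cdot\frac9{10}=-\frac1{35}$. $\square$
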